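\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\def\MM{{\cal M}}
\def\Ch{\mathrm{Ch}}
\def\tap{{\normalfont\scshape tap}}
\newcommand{\ord}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Complexity dichotomies for stable matchings\\ of teachers to schools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Teachers Assignment Problem every teacher has two subjects, and every school has a capacity for each subject and a single ranking of its applicants. Cechl\'arov\'a, Fleiner, Manlove and McBride showed that the existence of a stable matching is NP-complete to decide with three subjects, capacities at most 2 and at most three schools on each teacher's list. We show that lists of length two suffice. We then determine the complexity under every combination of constant bounds on the number of schools, the number of subjects, the capacities and the list lengths on the two sides. For a fixed set of subjects we also classify every set of permitted capacity vectors. The problem is polynomial if each vector has at most two nonzero entries, or has nonzero entries $1,t,t$ for some $t$, and it is NP-complete otherwise. Finally, instances with $n$ teachers, $m$ schools and $k$ subjects can be solved in time $n^{O(mk)}$. Assuming the Exponential Time Hypothesis, this exponent is optimal up to a constant factor whenever $m\ge2$, $k\ge3$ and $mk$ is sufficiently large, again with teachers' lists of length at most two.
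\end{abstract}

\section{Introduction}

Clearing houses that place pupils in schools or doctors in hospitals commonly look for a \emph{stable} matching, one in which no applicant and institution would both gain by making their own arrangement. If each institution limits only its total intake, the algorithm of Gale and Shapley \cite{GS62} always finds one. Fleiner \cite{Fle01,Fle03} extended this guarantee to institutions whose admissible sets of applicants form a matroid.

Other natural constraints are less benign. McDermid and Manlove \cite{MM10} considered residents who occupy one or two places, and proved that the existence of a stable matching is NP-complete to decide even with capacities at most 2 and lists of length at most 3. Further hardness results for that model appear in \cite{BKLN25,HP26}. For couples who rank pairs of hospitals, lists of length 2 are known to be hard \cite{BMM13}. Quotas on overlapping categories of students were studied by Aziz et al.\ \cite{AGSW19} and by Chen, Ganian and Hamm \cite{CGH20}. The latter authors showed that, with upper quotas alone, the problem is NP-complete for a constant number of colleges, and also for a constant number of categories, but polynomial if both numbers are constant.

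This paper concerns the Teachers Assignment Problem, \tap{} for short, introduced by Cechl\'arov\'a, Fleiner, Manlove and McBride \cite{CFMM}. It reflects the practice, found for example in Slovakia, of training each teacher in two subjects. A school that hires her uses one unit of its capacity in both. Thus \tap{} is a special case of the model of \cite{CGH20}, with exactly two categories per student. The main theorem of \cite{CFMM} states that deciding whether a stable matching exists is NP-complete with three subjects, capacities at most 2 and applicants' lists of length at most 3. The schools' lists in that reduction have length at most 3 as well. We know of no stronger hardness result for \tap. On the positive side, \cite{CFMM} gives polynomial algorithms when either side of the market follows a master list.

Our aim is to replace these individual hard and easy cases by complete classifications. Section \ref{s_defi} contains the definitions and a fixed-point description of stability. In Section \ref{s_two} we strengthen the theorem of \cite{CFMM} to applicants' lists of length at most two. The result holds even if all schools have the same capacities and every list follows a master list or its reverse. In Section \ref{s_cap} we show that the same reduction works for \emph{every} fixed downward-closed constraint on finitely many applicant types that does not define a matroid. This gives an explicit list of the tractable capacity vectors of \tap, and it also shortens the residents' lists in the result of \cite{MM10} to length two. In Section \ref{s_few} we prove NP-completeness for two schools with unit capacities and an unbounded number of subjects. We then settle all combinations of constant bounds on five parameters (Theorem \ref{t_class}). With $n$ applicants, $m$ schools and $k$ subjects, the algorithm for few schools and subjects takes time $n^{O(mk)}$. Section \ref{s_eth} gives a matching lower bound under the Exponential Time Hypothesis for $m\ge2$, $k\ge3$ and large $mk$. It also proves W[1]-hardness in $m$ for three subjects, and in $k$ for two schools. Section \ref{s_conclusion} lists some remaining questions.

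\section{Preliminary definitions and observations}\label{s_defi}

An instance of \tap{} has a set $A$ of $n$ applicants, a set $S$ of $m$ schools and a set $P$ of $k$ subjects. Each applicant teaches two distinct subjects, which form her \emph{type}. When there are three subjects we call them $F$, $I$ and $M$, as in \cite{CFMM}, and write capacities in this order. Each applicant has a strictly ordered list of acceptable schools, and each school has a strictly ordered list of the applicants who find it acceptable. In a preference list, $\ord{X}$ stands for the members of $X$ in a fixed order, and $\ord{x}$ for all agents denoted by the letter $x$. Lists \emph{follow a master list} if they are restrictions of one linear order.

School $s$ has a nonnegative integer \emph{partial capacity} $c_p(s)$ for each subject $p$, and these numbers form its \emph{capacity vector}. A set of applicants is \emph{feasible} for $s$ if, for every $p$, at most $c_p(s)$ of its members teach $p$. We write $\infty$ for a capacity of $n$, which is no restriction. Larger capacities can be lowered to $n$, and we assume that this has been done when we state running times in terms of $n$.

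An \emph{assignment} $\MM$ gives each applicant $a$ at most one school $\MM(a)$ from her list. It is a \emph{matching} if, for each school $s$, the set $\MM(s)$ of applicants assigned to $s$ is feasible for $s$.

\begin{df}\label{d_block}
An acceptable pair $(a,s)$ \emph{blocks} a matching $\MM$ if $a$ is unassigned or prefers $s$ to $\MM(a)$, and the set
$$\{a\}\cup\{b\in\MM(s): s\mbox{ prefers }b\mbox{ to }a\}$$
is feasible for $s$. A matching without blocking pairs is \emph{stable}.
\end{df}

The displayed set is feasible exactly when, in each subject of $a$, school $s$ has a free place or an assignee worse than $a$. Conditions (i)--(iv) of \cite[Definition 1]{CFMM} enumerate the ways in which this can happen, so the two definitions agree. From now on \tap{} also denotes the problem of deciding whether a stable matching exists. Stability can be checked in polynomial time, so the problem is in NP.

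Given a set $X$ of applicants on its list, school $s$ may scan $X$ from best to worst and keep each applicant who forms a feasible set with those already kept. Let $\Ch_s(X)$ be the resulting set. The next two lemmata use only the facts that the empty set is feasible and that subsets of feasible sets are feasible.

\begin{lema}\label{l_greedy}
For an assignment $\MM$, let $D_s(\MM)$ be the set of applicants who list $s$ and are not assigned to a school they prefer to $s$. Then $\MM$ is a stable matching if and only if $\MM(s)=\Ch_s(D_s(\MM))$ for every $s$.
\end{lema}
\begin{proof}
We have $\MM(s)\subseteq D_s(\MM)$. By induction along the list of $s$, the equality holds if and only if every $a\in D_s(\MM)$ satisfies
$$a\in\MM(s)\iff a\mbox{ and the better members of }\MM(s)\mbox{ form a feasible set}.$$
The forward implications together say that $\MM(s)$ is feasible. The backward implications say that $s$ is in no blocking pair.
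\end{proof}

Suppose now that every applicant lists at most two schools, and let $A_2$ be the set of those who list two. Given $R\subseteq A_2$, we let every applicant \emph{apply} to her first choice, and we let the members of $R$ apply to their second choice as well. If $X$ is the set of those who apply to $s$, then $s$ \emph{accepts} $\Ch_s(X)$ and \emph{rejects} the rest of $X$. We call $R$ \emph{consistent} if it consists precisely of the members of $A_2$ who are rejected by their first choice.

\begin{lema}\label{l_fix}
If every applicant lists at most two schools, then stable matchings correspond bijectively to consistent sets.
\end{lema}
\begin{proof}
For an assignment $\MM$, let $R(\MM)$ consist of the members of $A_2$ who are not assigned to their first choice. Under $R(\MM)$, the set of those who apply to $s$ is $D_s(\MM)$. If $\MM$ is stable, Lemma \ref{l_greedy} therefore shows that $R(\MM)$ is consistent and determines $\MM$. Conversely, if $R$ is consistent then nobody is accepted twice. The acceptances form an assignment $\MM$ with $R(\MM)=R$, and this is a stable matching by Lemma \ref{l_greedy}.
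\end{proof}

One may thus regard schools as gates, members of $A_2$ as wires, and stable matchings as fixed points of a Boolean network. This view of stable matchings goes back to Subramanian \cite{Sub94} and Feder \cite{Fed92}.

\begin{ex}\label{e_not}
Let a school have capacities $(1,1,2)$ and the list $x,h,y$, where the types are $FM$, $FI$ and $IM$ respectively. Suppose that $h$ and $y$ apply. If $x$ applies too, she excludes $h$, and $y$ is accepted. Otherwise $h$ is accepted and excludes $y$. So $y$ is rejected exactly when $x$ does not apply. The same is true if the types of $x$ and $y$ are exchanged. A school of this kind is responsible for the absence of a stable matching in \cite[Example 2]{CFMM}.
\end{ex}

\section{NP-hardness with lists of length two}\label{s_two}

\begin{thm}\label{t_two}
\tap{} is NP-complete even if there are three subjects, every school has capacity vector $(1,1,2)$, every applicant lists at most two schools and every school lists at most three applicants. This remains true if, on each side of the market, every list follows one master list or its reverse.
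\end{thm}
\begin{proof}
Call a set $K$ of vertices of a digraph $G=(V,E)$ a \emph{kernel} if, for every $v\in V$,
\begin{equation}\label{e_kernel}
v\in K\iff\mbox{there is no arc $(u,v)$ with $u\in K$}.
\end{equation}
Fraenkel \cite{Fra81} proved that the existence of a kernel is NP-complete to decide even if all indegrees and outdegrees are at most 2. (The usual definition has the arcs reversed, which does not affect this statement.)

From such a digraph we build the instance of Figure \ref{f_two}. It has an applicant $a_v$ and schools $o_v,d_v$ for each vertex $v$, and applicants $x_e,h_e,y_e$ and a school $t_e$ for each arc $e$. Each $x_e$ has type $FM$ or $IM$, chosen so that two arcs leaving the same vertex receive different types. Applicant $y_e$ has whichever of these two types $x_e$ does not have.

\begin{figure}[ht]
$$\begin{array}{lll@{\qquad}ll}
\mbox{applicant}&\mbox{type}&\mbox{preferences}&\mbox{school}&\mbox{preferences}\\ \hline
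a_v&FI&o_v,d_v& o_v&\ord{y_f: f\mbox{ enters }v},a_v\\[1mm]
x_e&FM\mbox{ or }IM&d_u,t_e& d_v&a_v,\ord{x_f: f\mbox{ leaves }v}\\[1mm]
h_e&FI&t_e& t_e&x_e,h_e,y_e\\[1mm]
y_e&IM\mbox{ or }FM&t_e,o_v&&\\ \hline
\end{array}$$
\caption{The instance for Theorem \ref{t_two}, where $e=(u,v)$. All capacity vectors are $(1,1,2)$.}\label{f_two}
\end{figure}

We use only the following property of the capacities.
\begin{itemize}
\item[$(*)$] An $FI$-applicant alone is feasible, and so is an $FM$-applicant together with an $IM$-applicant. An $FI$-applicant together with an applicant of either other type is infeasible.
\end{itemize}
If some $y_f$ applies to $o_v$, then the best such applicant is accepted and $a_v$ is rejected. Otherwise $a_v$ is accepted. If $a_v$ applies to $d_v$, then she is accepted and all the $x_f$ on that list are rejected. Otherwise all of them are accepted, as their types differ. School $t_e$ behaves as in Example \ref{e_not}. Hence $R$ is consistent if and only if, for all $v\in V$ and all arcs $e=(u,v)$,
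\begin{align*}
a_v\in R&\iff y_f\in R\mbox{ for some arc $f$ entering }v,\\
x_e\in R&\iff a_u\in R,\\
y_e\in R&\iff x_e\notin R.
\end{align*}
Put $K=\{v:a_v\notin R\}$. The last two conditions determine $R$ from $K$, and give $y_e\in R$ exactly when $u\in K$. The first condition then becomes (\ref{e_kernel}). By Lemma \ref{l_fix}, the stable matchings correspond to the kernels of $G$.

For the last assertion, take the master lists $\ord{a}\ord{x}\ord{h}\ord{y}$ and $\ord{o}\ord{d}\ord{t}$. The order within the brackets of Figure \ref{f_two} played no role. We may therefore let the schools $o_v$ and the applicants $y_e$ follow the reversed master lists, while all other agents follow the master lists themselves.
\end{proof}

\section{Restricted capacity vectors}\label{s_cap}

We next ask which capacity vectors cause hardness. The answer is no more difficult to prove in a wider setting. Fix a finite set $T$ of applicant types. A \emph{constraint} is a nonempty family of finite multisets over $T$ that is closed under taking submultisets. A set of applicants is feasible under the constraint if the multiset of its types is in the family. Definition \ref{d_block} and Lemmata \ref{l_greedy} and \ref{l_fix} apply unchanged.

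A constraint is \emph{matroidal} if the feasible subsets of every finite set of applicants are the independent sets of a matroid. This means that whenever $X$ and $Y$ are feasible and $|X|<|Y|$, some member of $Y\setminus X$ can be added to $X$ without losing feasibility. The positive side of our dichotomy is due to Fleiner.

\begin{lema}[\cite{Fle01,Fle03}]\label{l_matroid}
Suppose that, for each school, the feasible subsets of its list form a matroid, and that feasibility can be tested in polynomial time. Then a stable matching exists and can be found in polynomial time.
\end{lema}
\begin{proof}
Fleiner's matroid kernel theorem concerns two matroids on a common finite ground set, each equipped with a linear order. It finds, in polynomial time given independence tests, a common independent set $K$ with the following property: every element outside $K$ forms a dependent set, in at least one of the matroids, with the elements of $K$ that precede it in that matroid's order.

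Take the acceptable pairs as the ground set. Let the first matroid allow one pair per applicant, with an order extending the applicants' lists. Let the second be the direct sum of the schools' matroids, with an order extending the schools' lists. Then $K$ is a stable matching.
\end{proof}

\begin{thm}\label{t_dich}
Let $\Gamma$ be a family of constraints over $T$, encoded so that feasibility can be tested in polynomial time. Consider the instances in which each school has a constraint from $\Gamma$.
\begin{itemize}\itemsep0pt
\item[$(i)$] If all members of $\Gamma$ are matroidal, a stable matching always exists and can be found in polynomial time.
\item[$(ii)$] Otherwise, deciding whether a stable matching exists is NP-complete. This holds even if all schools have the same constraint, every applicant lists at most two schools, and the lengths of the schools' lists are bounded by a constant depending on $\Gamma$.
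\end{itemize}
\end{thm}
\begin{proof}
Part $(i)$ is Lemma \ref{l_matroid}. For $(ii)$, fix a constraint in $\Gamma$ that is not matroidal. Choose feasible sets $X,Y$ with $|X|<|Y|$ such that no member of $Y\setminus X$ can be added to $X$, and such that $|X\setminus Y|$ is as small as possible. Since subsets of $Y$ are feasible, there is some $x\in X\setminus Y$. Put $Z=X\setminus\{x\}$. By minimality, some $y\in Y\setminus X$ can be added to $Z$. By minimality again, a further $y'\in Y\setminus X$ can be added to $Z\cup\{y\}$. Thus
\begin{equation}\label{e_fork}
\begin{array}{l}
Z\cup\{x\}\mbox{ and }Z\cup\{y,y'\}\mbox{ are feasible, whereas}\\
Z\cup\{x,y\}\mbox{ and }Z\cup\{x,y'\}\mbox{ are infeasible.}
\end{array}
\end{equation}

Give this constraint to every school of Figure \ref{f_two}. Read $FI$, $FM$ and $IM$ as labels for the types of $x$, $y$ and $y'$ respectively; the last two types may coincide. At the top of each school's list place a private copy of $Z$, whose members list that school only. They are always accepted. By (\ref{e_fork}), the remaining applicants then face a constraint with property $(*)$, so the proof of Theorem \ref{t_two} applies. The schools' lists have length at most $|Z|+3$.
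\end{proof}

For \tap{} the criterion can be made explicit.

\begin{cor}\label{c_vec}
Fix the set of subjects and a set $\Gamma$ of permitted capacity vectors. Then \tap{} is solvable in polynomial time if each vector in $\Gamma$ has at most two nonzero entries, or has exactly three nonzero entries, equal in some order to $1,t,t$ for some $t\ge1$. Otherwise it is NP-complete, even if all schools have the same capacity vector and every applicant lists at most two schools.
\end{cor}
\begin{proof}
An applicant who teaches a subject of capacity 0 is in no feasible set and can be ignored. With at most two nonzero entries, at most one type remains, and the constraint is a bound on cardinality. Under the vector $(1,t,t)$, a set is feasible exactly when it has at most $t$ members and at most one of them teaches $F$. Indeed, if at most one member teaches $F$, then all members teach $I$ or all teach $M$. These sets form a truncated partition matroid.

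For any other vector, number the subjects of nonzero capacity so that $c_1\le c_2\le c_3\le\cdots$. It suffices to find $Z,x,y,y'$ as in (\ref{e_fork}), because they violate the matroid property.

If there are at least four such subjects, let $Z$ consist of $c_1-1$ applicants of type $\{1,3\}$ and $c_2-1$ of type $\{2,4\}$. This leaves exactly one place in each of subjects 1 and 2, and at least one in each of subjects 3 and 4. Take $x,y,y'$ of types $\{1,2\}$, $\{1,3\}$, $\{2,4\}$.

If there are exactly three, let $Z$ consist of $c_1-1$ applicants of type $\{1,2\}$ and $c_2-c_1$ of type $\{2,3\}$. The numbers of remaining places are $1$, $1$ and $c_1+c_3-c_2$. The last is at least 2, since the vector is not of the form $1,t,t$. Take $x,y,y'$ of types $\{1,2\}$, $\{1,3\}$, $\{2,3\}$.
\end{proof}

When $Z$ is empty, the schools' lists keep length at most three. Two such cases are worth recording. The second concerns the Hospitals/Residents problem with Sizes \cite{MM10}, in which a set of residents is feasible if its total size is at most the hospital's capacity, and stability is as in Definition \ref{d_block}.

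\begin{cor}\label{c_four}
With applicants' lists of length at most 2 and institutions' lists of length at most 3, deciding whether a stable matching exists is NP-complete
\begin{itemize}\itemsep0pt
\item[$(i)$] for \tap{} with four subjects and all partial capacities equal to 1;
\item[$(ii)$] for Hospitals/Residents with Sizes, with sizes 1 and 2 and all capacities equal to 2.
\end{itemize}
\end{cor}
\begin{proof}
Condition (\ref{e_fork}) holds with $Z=\emptyset$. For $(i)$ let $x,y,y'$ have types $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, and for $(ii)$ let them have sizes $2,1,1$.
\end{proof}

\section{Few schools}\label{s_few}

So far our reductions have used few subjects and many schools. The roles can be exchanged.

\begin{thm}\label{t_schools}
If the number of subjects is unbounded, \tap{} is NP-complete even with two schools and all partial capacities equal to 1.
\end{thm}
\begin{proof}
We reduce from the same kernel problem. Each vertex $v$ receives two subjects $p_v^1,p_v^2$, and each arc $e$ receives three subjects $q_e^1,q_e^2,q_e^3$. The applicants and schools are shown in Figure \ref{f_schools}, where $e=(u,v)$ is the $i$th arc leaving $u$ and the $j$th arc entering $v$, with $i,j\in\{1,2\}$.

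\begin{figure}[ht]
$$\begin{array}{lll@{\qquad}ll}
\mbox{applicant}&\mbox{type}&\mbox{preferences}&\mbox{school}&\mbox{preferences}\\ \hline
a_v&\{p_v^1,p_v^2\}&s_1,s_2& s_1&\ord{y}\ord{h}\ord{z}\ord{a}\\[1mm]
x_e&\{p_u^i,q_e^1\}&s_2& s_2&\ord{a}\ord{x}\ord{y}\\[1mm]
y_e&\{q_e^1,q_e^2\}&s_2,s_1&&\\[1mm]
h_e&\{q_e^2,q_e^3\}&s_1&&\\[1mm]
z_e&\{q_e^3,p_v^j\}&s_1&&\\ \hline
\end{array}$$
\caption{The instance for Theorem \ref{t_schools}. All partial capacities are 1.}\label{f_schools}
\end{figure}

No two applicants denoted by the same letter share a subject. Hence $s_2$ accepts every $a_u$ who applies. It then accepts $x_e$ exactly when $a_u\notin R$, and it rejects $y_e$ exactly when it has accepted $x_e$. School $s_1$ accepts every $y_e$ who applies. It accepts $h_e$ exactly when $y_e\notin R$, and so it accepts $z_e$ exactly when $y_e\in R$. Finally it rejects $a_v$ exactly when it has accepted $z_f$ for some arc $f$ entering $v$. Thus $R$ is consistent if and only if, for all arcs $e=(u,v)$ and all vertices $v$,
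\begin{align*}
y_e\in R&\iff a_u\notin R,\\
a_v\in R&\iff y_f\in R\mbox{ for some arc $f$ entering }v.
\end{align*}
As before, the consistent sets correspond to the kernels $\{v:a_v\notin R\}$.
\end{proof}

If the numbers of schools and subjects are both constant, polynomial solvability follows from \cite{CGH20}. We include the usual argument with cutoffs, since the exponent matters in Section \ref{s_eth}.

\begin{lema}\label{l_cut}
All stable matchings of an instance of \tap{} can be found by testing $(n+1)^{mk}$ assignments, each computable in polynomial time.
\end{lema}
\begin{proof}
Let $\MM$ be stable. For each school $s$ and subject $p$ define a cutoff in $\{0,\dots,n\}$. It is $n$ if fewer than $c_p(s)$ members of $\MM(s)$ teach $p$. Otherwise it is the position, in the list of $s$, of the worst member of $\MM(s)$ who teaches $p$, or 0 if there is none. An applicant \emph{qualifies} for $s$ if her position in its list is at most the cutoff for each of her subjects.

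Every assigned applicant qualifies for her own school. Suppose that $a$ lists $s$, and is unassigned or prefers $s$ to $\MM(a)$. By stability, all places of $s$ in one of her subjects are held by better applicants, so she does not qualify for $s$. Hence $\MM$ gives each applicant the best school for which she qualifies, if any. It remains to try all choices of the $mk$ cutoffs.
\end{proof}

We can now state the full classification.

\begin{thm}\label{t_class}
Let each of $\bar m,\bar k,\bar c,\alpha,\beta$ be a positive integer or be infinite. Restrict \tap{} to at most $\bar m$ schools, at most $\bar k$ subjects, partial capacities at most $\bar c$, applicants' lists of length at most $\alpha$ and schools' lists of length at most $\beta$. The problem is NP-complete if $\alpha\ge2$ and at least one of the following holds:
\begin{itemize}\itemsep0pt
\item[$(a)$] $\bar m$ is infinite, $\beta\ge3$, $\bar k\ge3$ and $\bar c\ge2$;
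\item[$(b)$] $\bar m$ is infinite, $\beta\ge3$ and $\bar k\ge4$;
\item[$(c)$] $\bar m\ge2$, and both $\beta$ and $\bar k$ are infinite.
\end{itemize}
In every other case it is solvable in polynomial time.
\end{thm}
\begin{proof}
The three hard cases follow from Theorem \ref{t_two}, Corollary \ref{c_four}$(i)$ and Theorem \ref{t_schools}, respectively. If $\alpha=1$ or $\bar m=1$, then $A_2$ is empty and Lemma \ref{l_fix} yields a stable matching. So assume that $\alpha\ge2$, $\bar m\ge2$ and that $(a)$--$(c)$ all fail.

If $\bar m$ is finite, then so is $\beta$ or $\bar k$. In the first case there are at most $\bar m\beta$ acceptable pairs, and we can try all assignments. In the second case we use Lemma \ref{l_cut}.

If $\bar m$ is infinite, then $\beta\le2$, or $\bar k\le2$, or $\bar k=3$ and $\bar c=1$. Every nonempty downward-closed family of subsets of a set with at most two elements is a matroid, so Lemma \ref{l_matroid} covers the first case. Corollary \ref{c_vec} covers the other two.
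\end{proof}

In particular, unless P${}={}$NP, none of the four numerical bounds in Theorem \ref{t_two} can be lowered while the others are kept.

\section{A tight lower bound for few schools and subjects}\label{s_eth}

We now show that the exponent in Lemma \ref{l_cut} has the right order of magnitude. The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, {\sc 3-sat} on $N$ variables cannot be decided in time $O(2^{\eta N})$.

\begin{thm}\label{t_eth}
The following statements hold even if every applicant lists at most two schools.
\begin{itemize}\itemsep0pt
\item[$(i)$] Assuming ETH, there are constants $\delta>0$ and $q_0$ such that, for all fixed $m\ge2$ and $k\ge3$ with $mk\ge q_0$, no algorithm decides \tap{} with $m$ schools and $k$ subjects in time $O(n^{\delta mk})$.
\item[$(ii)$] \tap{} with three subjects is W[1]-hard when parameterized by $m$, and \tap{} with two schools is W[1]-hard when parameterized by $k$.
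\end{itemize}
\end{thm}

The partial capacities are unbounded here, and information will be carried by the \emph{number} of applicants that a school rejects. We use two intermediate problems.

An instance of {\sc table-sum} consists of integers $g,W\ge1$ and $D\ge2$, functions $f_{ij}:\{0,\dots,D-1\}\to\{0,\dots,W-1\}$ for $1\le i,j\le g$, and targets $t_1,\dots,t_g\in\{0,\dots,gW\}$. It asks for $v_1,\dots,v_g$ such that $\sum_i f_{ij}(v_i)=t_j$ for all $j$. This is a partitioned form of multidimensional subset sum, a familiar source of parameterized hardness (see, e.g., \cite{GHKSS22}).

An instance of {\sc prefix} consists of words over an alphabet $\Sigma$ and an integer $b_\sigma\ge0$ for each letter $\sigma$. It asks for one prefix of each word, possibly empty, such that every letter $\sigma$ occurs exactly $b_\sigma$ times in the chosen prefixes altogether.

\begin{lema}\label{l_prefix}
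An instance of {\sc table-sum} can be transformed, in time polynomial in $gDW$, into an equivalent instance of {\sc prefix} with $g+1$ words of total length at most $8g^2DW$ over $g+2$ letters.
\end{lema}
\begin{proof}
The letters are $\sigma_1,\dots,\sigma_g$, an opening bracket and a closing bracket. Each word is a sequence of \emph{blocks}. A block consists of an opening bracket, some of the letters $\sigma_j$, and a closing bracket. For $1\le i\le g$, the word $w_i$ has $D-1$ blocks, and its $v$th block contains $W+f_{ij}(v)-f_{ij}(v-1)$ copies of $\sigma_j$ for each $j$. This number lies between $1$ and $2W-1$. A further word $w_0$ has $gD$ blocks, each with $W$ copies of every $\sigma_j$. In total there are at most $2gD$ blocks, each of length at most $4gW$. We require $gD$ occurrences of each bracket, and we put
$$b_{\sigma_j}=gDW+t_j-\sum_{i=1}^g f_{ij}(0)\ge0.$$

Every prefix has at least as many opening as closing brackets, with equality exactly when it consists of whole blocks. So the requirements on the brackets hold exactly when we take a whole number $v_i$ of blocks from each $w_i$, with $v_0+\dots+v_g=gD$. Any $v_1,\dots,v_g\in\{0,\dots,D-1\}$ can be completed by such a $v_0$. The number of occurrences of $\sigma_j$ is then
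$$v_0W+\sum_{i=1}^g\bigl(v_iW+f_{ij}(v_i)-f_{ij}(0)\bigr)=b_{\sigma_j}+\sum_{i=1}^g f_{ij}(v_i)-t_j,$$
which proves the equivalence.
\end{proof}

\begin{lema}\label{l_pack}
Let an instance of {\sc prefix} have $\omega$ words of total length $\ell$ over $d$ letters, and suppose that $\lfloor m/2\rfloor\lfloor k/3\rfloor\ge\omega+2(d+1)$. Then one can construct in polynomial time an equivalent instance of \tap{} with $m$ schools, $k$ subjects and $4(\ell+d+1)$ applicants, each listing at most two schools.
\end{lema}
\begin{proof}
We first construct an instance with three subjects, and then merge its schools.

{\bf Three subjects.} Let the word $w_i$ have length $N_i$. It receives two schools $l_i,r_i$, three sets $U_i,V_i,Y_i$ of $N_i$ applicants each, and applicants $x_i^1,\dots,x_i^{N_i}$. Write $\sigma(i,t)$ for the $t$th letter of $w_i$, and put
$$X_\sigma=\{x_i^t:\sigma(i,t)=\sigma\},\qquad Y=\bigcup_i Y_i,\qquad B=\sum_{\sigma\in\Sigma}b_\sigma.$$
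Each letter $\sigma$ receives three schools $e_\sigma,l_\sigma,r_\sigma$ and four applicants $z_\sigma^1,\dots,z_\sigma^4$, and so does one extra symbol $*$. The types, capacities and lists are given in Figure \ref{f_eth}.

\begin{figure}[ht]
$$\begin{array}{lll@{\qquad}lcccl}
\mbox{applicant}&\mbox{type}&\mbox{preferences}&\mbox{school}&F&I&M&\mbox{preferences}\\ \hline
\mbox{in }U_i&FI&r_i,l_i& l_i&N_i&N_i&\infty&\ord{U_i},\ord{V_i},x_i^{N_i},\dots,x_i^1\\[1mm]
\mbox{in }V_i&FM&l_i,r_i& r_i&N_i&\infty&N_i&\ord{V_i},\ord{U_i},\ord{Y_i}\\[1mm]
x_i^t&IM&l_i,e_{\sigma(i,t)}&&&&&\\[1mm]
\mbox{in }Y_i&IM&r_i,e_*&&&&&\\[1mm] \hline
z_\sigma^1&IM&e_\sigma,l_\sigma& e_\sigma&0&\infty&b_\sigma+1&\ord{X_\sigma},z_\sigma^1\\[1mm]
z_\sigma^2&FI&l_\sigma,r_\sigma& l_\sigma&1&2&\infty&z_\sigma^1,z_\sigma^4,z_\sigma^2\\[1mm]
z_\sigma^3&FM&r_\sigma& r_\sigma&1&\infty&1&z_\sigma^2,z_\sigma^3,z_\sigma^4\\[1mm]
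z_\sigma^4&IM&r_\sigma,l_\sigma&&&&&\\[1mm] \hline
z_*^1&IM&e_*,r_*& e_*&0&B&\infty&\ord{Y},z_*^1\\[1mm]
z_*^2&FM&r_*,l_*& r_*&1&\infty&1&z_*^1,z_*^4,z_*^2\\[1mm]
z_*^3&FI&l_*& l_*&1&1&\infty&z_*^2,z_*^3,z_*^4\\[1mm]
z_*^4&IM&l_*,r_*&&&&&\\ \hline
\end{array}$$
\caption{The three-subject instance for Lemma \ref{l_pack}, where $\sigma\in\Sigma$.}\label{f_eth}
\end{figure}

We determine the consistent sets $R$, treating the three parts of the figure in turn.

Suppose that $j$ members of $U_i$ apply to $l_i$. They are all accepted, leaving $N_i-j$ places in each of $F$ and $I$. So $l_i$ rejects precisely the last $j$ members of $V_i$ and the applicants $x_i^1,\dots,x_i^j$. Likewise, if $j'$ members of $V_i$ apply to $r_i$, they leave $N_i-j'$ places in each of $F$ and $M$. So $r_i$ rejects precisely the last $j'$ members of each of $U_i$ and $Y_i$. Consistency for the applicants of $w_i$ therefore means that, for some $j_i\in\{0,\dots,N_i\}$, those in $R$ are exactly $x_i^1,\dots,x_i^{j_i}$ and the last $j_i$ members of each of $U_i,V_i,Y_i$. Every value of $j_i$ is possible, and we regard it as choosing the prefix of $w_i$ of length $j_i$. Then $|R\cap X_\sigma|$ is the number of occurrences of $\sigma$ in the chosen prefixes, and $|R\cap Y|$ is their total length.

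For a letter $\sigma$, the decisions of $e_\sigma$, $l_\sigma$ and $r_\sigma$ give, respectively, the conditions
\begin{align*}
z_\sigma^1\in R&\iff|R\cap X_\sigma|>b_\sigma,\\
z_\sigma^2\in R&\iff z_\sigma^1\in R\mbox{ and }z_\sigma^4\in R,\\
z_\sigma^4\in R&\iff z_\sigma^2\notin R.
\end{align*}
The second holds because $l_\sigma$ has two places in $I$. The third arises as in Example \ref{e_not}, since $z_\sigma^2$ excludes $z_\sigma^3$ through $F$, and $z_\sigma^3$ excludes $z_\sigma^4$ through $M$. The last two conditions can be satisfied together exactly when $z_\sigma^1\notin R$. So all three can be satisfied exactly when $|R\cap X_\sigma|\le b_\sigma$.

In the same way, $e_*$, $r_*$ and $l_*$ give
\begin{align*}
z_*^1\in R&\iff|R\cap Y|\ge B,\\
z_*^2\in R&\iff z_*^1\in R\mbox{ or }z_*^4\in R,\\
z_*^4\in R&\iff z_*^2\notin R.
\end{align*}
Here the second condition holds because $r_*$ has one place in $M$. The last two conditions can be satisfied together exactly when $z_*^1\in R$. So all three can be satisfied exactly when $|R\cap Y|\ge B$.

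Thus a consistent set exists if and only if there are prefixes of total length at least $B$ in which each $\sigma$ occurs at most $b_\sigma$ times. Since $B=\sum b_\sigma$, these are precisely the solutions of the {\sc prefix} instance.

{\bf Merging schools.} Call the schools $l_i,l_\sigma,l_*,e_*$ \emph{left} schools, and the others \emph{right} schools. Subject $M$ is unrestricted at every left school, and $I$ is unrestricted at every right school. Partition the schools into $\omega+2(d+1)$ \emph{cells}: the pairs $\{l_i,r_i\}$, $\{l_\sigma,r_\sigma\}$, $\{l_*,r_*\}$ and the singletons $\{e_\sigma\}$, $\{e_*\}$. Figure \ref{f_eth} shows that each applicant with two schools lists one left and one right school. It also shows that if these lie in different cells, her type is $IM$.

Give the cells distinct labels $(\mu,\kappa)$ with $1\le\mu\le\lfloor m/2\rfloor$ and $1\le\kappa\le\lfloor k/3\rfloor$. The new instance has schools $s_\mu^L,s_\mu^R$ and subjects $F_\kappa,I_\kappa,M_\kappa$, together with unused ones to bring the totals to $m$ and $k$.
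\begin{itemize}\itemsep0pt
\item The left school of cell $(\mu,\kappa)$, if there is one, is merged into $s_\mu^L$. Its capacities in $F$ and $I$ become the capacities of $s_\mu^L$ in $F_\kappa$ and $I_\kappa$.
\item The right school of the cell, if there is one, is merged into $s_\mu^R$. Its capacities in $F$ and $M$ become the capacities of $s_\mu^R$ in $F_\kappa$ and $M_\kappa$.
\item Every $M_\kappa$ is unrestricted at every $s_\mu^L$, and every $I_\kappa$ is unrestricted at every $s_\mu^R$. All remaining capacities are 0.
\item An applicant whose schools all lie in cell $(\mu,\kappa)$ has the subscript $\kappa$ attached to both her subjects. An applicant whose left school lies in cell $(\mu,\kappa)$ and whose right school lies in a different cell $(\mu',\kappa')$ receives type $I_\kappa M_{\kappa'}$.
\end{itemize}
In each applicant's list the old schools are replaced by the new ones, and two distinct schools on a list remain distinct. The list of a new school is the concatenation of the lists of the schools merged into it; these lists are pairwise disjoint.

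Consider an applicant whom $s_\mu^L$ inherits from the left school of cell $(\mu,\kappa)$. She teaches $F_\kappa$ exactly if she taught $F$, and $I_\kappa$ exactly if she taught $I$. Any other subject of hers is unrestricted at $s_\mu^L$. The schools merged into $s_\mu^L$ have different values of $\kappa$. Hence a set is feasible for $s_\mu^L$ if and only if the part inherited from each old school is feasible for that school. The same holds for $s_\mu^R$, with $I$ and $M$ exchanged. For every $R$, therefore, all acceptances and rejections are as before. The two instances have the same consistent sets, and Lemma \ref{l_fix} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_eth}]
By Lemmata \ref{l_prefix} and \ref{l_pack}, {\sc table-sum} reduces to \tap{} with $n=O(g^2DW)$ and applicants' lists of length at most two, provided that
\begin{equation}\label{e_room}
\lfloor m/2\rfloor\lfloor k/3\rfloor\ge 3g+7.
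\end{equation}
It remains to encode hard problems in {\sc table-sum}. The encodings are standard; the grouping of variables in $(i)$ follows the lower bound of P\u{a}tra\c{s}cu and Williams for the $d$-{\sc sum} problem \cite{PW10}.

$(i)$ Consider a {\sc 3-sat} formula with $N$ variables and $C$ clauses, and put $\nu=N+2C$. By the sparsification lemma \cite{IPZ01}, ETH implies that there is an $\varepsilon>0$ for which satisfiability cannot be decided in time $O(2^{\varepsilon\nu})$. Fix $m\ge2$ and $k\ge3$ with $mk\ge270$, and take the largest $g$ satisfying (\ref{e_room}). Since $\lfloor m/2\rfloor\ge m/3$ and $\lfloor k/3\rfloor\ge k/5$, we have
$$g\ge mk/45-3\ge mk/90.$$

For each clause introduce two new 0/1 variables, and require that their values and the values of the three literals sum to 3. The resulting $C$ equations in $\nu$ variables are solvable if and only if the formula is satisfiable. Put $\lambda=\lceil\nu/g\rceil$. Divide the variables into $g$ groups of size $\lambda$, adding unused variables if necessary, and divide the equations into $g$ groups of size at most $\lambda$. Multiply the equations of the $j$th group by $1,6,6^2,\dots$ and add them. Each original left-hand side lies between 0 and 5, so the combined equation is equivalent to the whole group.

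Let $t_j$ be the right-hand side of this combined equation. Identify the assignments to the $i$th group of variables with $0,\dots,2^\lambda-1$. Let $f_{ij}(v)$ be the contribution to the left-hand side, under assignment $v$, of the terms whose variables lie in that group. Then $0\le f_{ij}(v)<6^\lambda$, so we have an equivalent instance of {\sc table-sum} with $D=2^\lambda$ and $W=6^\lambda$. As $g$ is fixed, the resulting instance of \tap{} has
$$n=O(12^{\lambda})=O(2^{4\nu/g})=O(2^{360\nu/(mk)})$$
applicants. The time needed to construct it is a polynomial in $\nu$ and $12^\lambda$ whose degree does not depend on $m$ or $k$. This time is $O(2^{\varepsilon\nu})$ once $mk$ is at least a suitable constant $q_0\ge270$. With $\delta=\varepsilon/360$, an $O(n^{\delta mk})$ algorithm for \tap{} would thus decide satisfiability in time $O(2^{\varepsilon\nu})$, contradicting ETH.

$(ii)$ Deciding whether a simple graph has a clique of size $q$ is W[1]-hard with parameter $q$ \cite{DF95}. We may assume that $q\ge2$ and that the graph has an edge. Number the vertices $0,\dots,W-1$. Introduce a variable selecting a vertex $u_i$ for each $i\le q$, and a variable selecting an ordered pair $(x_{ij},y_{ij})$ of adjacent vertices for each $i<j\le q$. Impose the equations
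$$u_i+(W-1-x_{ij})=W-1,\qquad u_j+(W-1-y_{ij})=W-1.$$
They are solvable exactly when there is a clique of size $q$. Each of the two terms on a left-hand side depends on one variable and lies in $\{0,\dots,W-1\}$. By repeating values in the domains and adding unused variables and trivial equations, we obtain an instance of {\sc table-sum} with $g=q^2$ and $D=W^2$. Condition (\ref{e_room}) holds both for $(m,k)=(6g+14,3)$ and for $(m,k)=(2,9g+21)$. This gives the two required parameterized reductions.
\end{proof}

\section{Conclusion}\label{s_conclusion}

Allowing each teacher to name two schools already makes \tap{} intractable, and Theorem \ref{t_class} shows that longer lists create no further NP-complete case among the bounds considered there. For a fixed set of subjects and arbitrarily many schools, the tractable capacity vectors are exactly those that define matroids, unless P${}={}$NP. For few schools and subjects, the enumeration of cutoffs has, under ETH, an optimal exponent up to a constant factor.

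We have not determined that constant, nor the best running time in the smallest nontrivial case of two schools and three subjects. Our hardness results extend to the variant of \cite{CFMM} in which a school ranks its applicants separately for each subject, since it may use the same ranking throughout. The tractable cases of that variant are different: it is NP-complete already for three subjects and unit capacities \cite{CFMM}. It would be interesting to classify it in the manner of Theorem \ref{t_class}.

\end{document}
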